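\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\mopt}{m_{\mathrm{VaR}}}
\newcommand{\mlb}{m_{\mathrm{LB}}}
\newcommand{\mub}{m_{\mathrm{UB}}}
\newcommand{\mbar}{\overline m}
\newcommand{\one}{\mathbf 1}
\newcommand{\IE}{\mathbb E}
\newcommand{\dist}{\mathrm{dist}}
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}

\title{On the Approximability of the Minimum Value-at-Risk\\ of a Long-Only Portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how tightly the minimum value-at-risk (VaR) of a long-only portfolio
with $n$ instruments and $k$ scenarios can be bracketed in polynomial time when
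the confidence level may not be relaxed. Accuracy is first measured by the margin
between the VaR and an upper bound on all losses; under limited liability, this is
the wealth retained with the given confidence. We compute a portfolio and a bound
whose margins differ by a factor of at most $(1+o(1))\ln\min(n,k)$, where earlier
guarantees were linear. Neither $(1-\varepsilon)\ln k$ nor $o(\ln n)$ is attainable
unless NP has randomized quasi-polynomial-time algorithms. If the losses are
nonnegative and accuracy is measured relative to the VaR itself, the best single
instrument is within a factor $\min(n,k)$ of the optimum, and attaining the factor
$k^{1-\varepsilon}$ is NP-hard.
\end{abstract}

\section{Introduction}

Choosing a portfolio of $n$ instruments with the least value-at-risk (VaR) under
$k$ loss scenarios is a nonconvex problem. Pang and Leyffer \cite{PL04} formulated
it as a linear program with equilibrium constraints, bounded its optimal value from
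both sides by linear programs (LPs), and closed the remaining gap by branching.
Other approaches use the conditional value-at-risk (CVaR) \cite{LMU02,RU02},
smoothing \cite{GP05}, or integer programming \cite{BVZ18,BR07}. The problem is
NP-hard \cite{BR07,QADW14}, so bounds that can be computed efficiently must be
expected to leave a gap. The question behind all of these bounding schemes is how
small that gap can be made.

The guarantees known to us come mainly from chance-constrained programming. For
long-only portfolios, maximizing the wealth retained with confidence $\beta$ is
equivalent to solving a covering LP in which some constraints may be violated
\cite{QADW14}. For equally likely scenarios, Ahmed and Xie \cite{AX18} approximate
this problem within the factor $\lfloor(1-\beta)k\rfloor+1$, and Jiang and Xie
\cite{JX22} obtain the same factor by another convex method. The equally weighted
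portfolio trivially attains the factor $n$. Much better guarantees are available
if the confidence level is lowered \cite{CCD15,XA20}, but they say nothing about
the VaR at the prescribed level. Xie and Ahmed \cite{XA20} also exclude constant
factors for a more general class of chance-constrained programs.

Our main result is that the best possible factor is $(1+o(1))\ln k$. In
Section~\ref{sec:bounds} we alternate an LP with a greedy step and obtain upper and
lower bounds within the factor $(1+o(1))\ln\min(n,k)$, at the exact confidence
level and for arbitrary scenario probabilities. The method applies to the unit
simplex, and to the simplex with a fixed number of linear side constraints. In
Section~\ref{sec:hard} we prove, for every fixed rational $\beta$, that neither
$(1-\varepsilon)\ln k$ nor $o(\ln n)$ can be attained unless NP has randomized
quasi-polynomial-time algorithms. Both proofs rest on one phenomenon: diversifying
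among $\nu$ returns with tails of order $1/\ell$ can raise a quantile by a factor
of about $\ln\nu$, and by no more. Section~\ref{sec:relative} treats the relative
accuracy used in \cite{PL04}, for nonnegative losses. In that measure it is NP-hard
to improve substantially, as a function of $k$, on the guarantee of the best single
instrument.

\section{The VaR Minimization Problem}

Let $y^1,\ldots,y^k\in\mathbb R^n$ be loss scenarios with positive probabilities
$p_1,\ldots,p_k$, and let $\beta\in(0,1)$. We write $p(S)$ for the probability of a
set $S$ of scenarios, $\one$ for the vector of ones, and $e^j$ for the $j$th unit
vector. The problem is to compute
\[
\mopt\equiv\min_{x\in X}\VaR_\beta(x),\qquad
\VaR_\beta(x)\equiv\min\bigl\{m:\ p\{i:x^Ty^i\le m\}\ge\beta\bigr\}.
\]
All data are rational, and running times refer to their binary encoding. We take
\[
X\equiv\{x\in\mathbb R^n_+:\ \one^Tx=1\}.
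\]
A polytope given by its vertices reduces to this case if each vertex is regarded as
an instrument. A simplex with a fixed number of linear side constraints, such as
the feasible set in the example of \cite{PL04}, has polynomially many vertices,
and they can be listed in polynomial time.

\subsection{Two Measures of Accuracy}

We seek a portfolio $x$ and a number $\mlb$ with
$\mlb\le\mopt\le\mub\equiv\VaR_\beta(x)$. Let $\mbar$ be any number that is at
least as large as every entry $y^i_j$, and put $a^i\equiv\mbar\one-y^i\ge0$. The
{\sl margin} of $x\in X$ is
\[
W(x)\equiv\mbar-\VaR_\beta(x)=\max\bigl\{w:\ p\{i:x^Ta^i\ge w\}\ge\beta\bigr\},
\]
and the optimal margin is $w_*\equiv\mbar-\mopt$. If losses are fractions of the
amount invested and $\mbar=1$, then $a^i$ is the vector of gross returns and $W(x)$
is the wealth retained with confidence $\beta$. When $w_*>0$, homogeneity gives
\begin{equation}\label{eq:cover}
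1/w_*=\min\bigl\{\one^Tz:\ z\ge0,\ \ p\{i:z^Ta^i\ge1\}\ge\beta\bigr\}.
\end{equation}
Up to a scaling of the variables, this is the general covering LP with violations
and positive costs.

Our first measure of accuracy is the ratio $(\mbar-\mlb)/(\mbar-\mub)$, which needs
no assumption on the signs of the losses. The second is the ratio $\mub/\mlb$,
which we consider for nonnegative losses.

\subsection{Two Elementary Facts}

The first part of the next lemma limits the number of instruments that a portfolio
needs. The second part lets us ignore the value of $\beta$ when we construct hard
instances.

\begin{lemma}\label{lm:elementary}\rm
(a) For every nonempty set $U$ of scenarios, $\max_{i\in U}x^Ty^i$ has a minimizer
on $X$ with at most $|U|$ positive components.

(b) Fix $\beta$. Let $k_1$ loss vectors with entries in $[m_0,m_1]$ and an integer
$1\le k_0\le k_1$ be given. By appending copies of $m_0\one$ and $m_1\one$, one
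obtains $k=O(k_1)$ equally likely scenarios such that, for all $x\in X$,
$\VaR_\beta(x)$ is the $k_0$th smallest of the original $k_1$ losses of $x$.
\end{lemma}

\begin{proof}
For (a), minimize $m$ subject to $x\in X$ and $x^Ty^i\le m$ for $i\in U$. At an
optimal vertex at least $n$ inequalities are active, so at least $n-|U|$ components
of $x$ vanish. For (b), take $k=\lceil(k_1+1)/\min(\beta,1-\beta)\rceil$. Append
$\lceil\beta k\rceil-k_0\ge0$ copies of $m_0\one$ and
$k-\lceil\beta k\rceil-k_1+k_0\ge1$ copies of $m_1\one$.
\end{proof}

\section{Upper and Lower Bounds}\label{sec:bounds}

Let $\kappa$ be the largest cardinality of a set of scenarios with probability at
most $2(1-\beta)$. Thus $\kappa\le k$, and $\kappa\le2(1-\beta)k$ if the scenarios
are equally likely. Define
\[
\nu\equiv\max\{2,\min(n,\kappa)\},\qquad
\eta\equiv\frac1{\lceil1+\sqrt{\ln\nu}\,\rceil}\le\frac12,\qquad
B\equiv\frac{\lceil\ln(1+\nu/\eta)\rceil}{(1-\eta)^3}.
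\]
We develop a procedure that, given a trial value $w>0$, either finds a portfolio
with margin at least $w/(B+2/\eta)$ or proves that $w_*<w$. After dividing all
$a^i$ by $w$, we may take $w=1$. For $z\in\mathbb R^n_+$, let
\[
S(z)\equiv\{i:z^Ta^i\ge1\}
\]
be the set of scenarios {\sl covered} by $z$. In view of (\ref{eq:cover}), we want
$p(S(z))\ge\beta$ at a small cost $\one^Tz$.

\subsection{Covering by Single Instruments}

If some portfolio covers a set of scenarios, then a single instrument covers a part
of that set at a cost per unit of probability that is only logarithmically larger.
The following lemma says this in contrapositive form. It is a version of an
inequality of Stein and Weiss \cite{SW69} for sums of weak-$L^1$ functions.

\begin{lemma}\label{lm:weak}\rm
Let $U\subseteq S(x)$ for some $x\in X$, with $\min(n,|U|)\le\nu$. Suppose that
\[
\ell\;p\{i\in U:\ a^i_j\ge\ell\}\le\theta\qquad
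\mbox{for all $j$ and all $\ell\ge\eta$}.
\]
Then $(1-\eta)\,p(U)\le\theta\ln(1+\nu/\eta)$.
\end{lemma}

\begin{proof}
We may assume that $U$ is nonempty and, by Lemma~\ref{lm:elementary}(a), that $x$
has at most $\nu$ positive components. Sums over $j$ below run over these
components. For $i\in U$ we have $\sum_jx_j(a^i_j-\eta)_+\ge1-\eta$. This remains
true if each term is truncated at one:
\[
1-\eta\le\sum_jx_j\min\{(a^i_j-\eta)_+,\,1/x_j\}.
\]
Multiplying by $p_i$ and summing over $U$ gives
\[
(1-\eta)\,p(U)\le\sum_jx_j\int_\eta^{\eta+1/x_j}p\{i\in U:a^i_j\ge\ell\}\,d\ell
\le\theta\sum_jx_j\ln\Bigl(1+\frac1{\eta x_j}\Bigr).
\]
By concavity of the logarithm, the last sum is at most $\ln(1+\nu/\eta)$.
\end{proof}

\subsection{Covering by an LP}

Lemma~\ref{lm:weak} suggests buying instruments greedily. The usual analysis of
this strategy charges a cost of order $\ln\nu$ for each halving of the probability
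that remains to be covered, and these costs add up. To prevent this, we periodically
discard the current vector and keep only the set $S$ of scenarios that it covers.
We then solve the LP
\begin{equation}\label{eq:LP}
\begin{array}{ll}
\mbox{minimize}&\displaystyle\sum_{i\in S}p_i\tau_i\\[12pt]
\mbox{subject to}&x\in X,\qquad\tau_i\ge0,\quad\tau_i\ge1-x^Ta^i\quad\forall\,i\in S,
\end{array}
\end{equation}
and scale its solution by $1/\eta$. Relaxing and scaling in this manner is the idea
of \cite{AX18,XA20}; see also \cite{JX22}.

\begin{lemma}\label{lm:LP}\rm
If $x$ solves (\ref{eq:LP}), then for every $x^*\in X$,
\[
(1-\eta)\,p\bigl(S\setminus S(x/\eta)\bigr)\le p\bigl(S\setminus S(x^*)\bigr).
\]
\end{lemma}

\begin{proof}
Every $i\in S\setminus S(x/\eta)$ has $\tau_i>1-\eta$, so the left side is at most
the optimal value. Since $a^i\ge0$, the point $x^*$ is feasible with $\tau_i=0$ on
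$S(x^*)$ and $\tau_i=1$ elsewhere. Its objective value is the right side.
\end{proof}

The LP is therefore accurate when $S$ is nearly contained in the set covered by an
optimal portfolio. We shall see that this is the case whenever the greedy step
stalls before reaching the level $\beta$.

\subsection{The Combined Procedure}

Let $M$ be the product of the denominators of $\beta,p_1,\ldots,p_k$. Start with
$S=\{1,\ldots,k\}$, and perform at most $2+\lceil\eta^{-1}\ln M\rceil$ rounds of
the following steps.

\begin{description}
\item[Step 1.] Solve (\ref{eq:LP}). Set $z=x/\eta$ and $\delta=\beta-p(S(z))$.
\item[Step 2.] While $p(S(z))<\beta$ and there are $j$ and $\ell\ge\eta$ with
\begin{equation}\label{eq:greedy}
\ell\;p\{i\notin S(z):\ a^i_j\ge\ell\}>\delta/B,
\end{equation}
replace $z$ by $z+e^j/\ell$. The number $\delta$ stays fixed during this step.
\item[Step 3.] If $p(S(z))\ge\beta$, return $z$. Otherwise set $S=S(z)$.
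\end{description}

In (\ref{eq:greedy}) it suffices to try the values $\ell$ that occur among the
entries $a^i_j$. Each replacement covers a new scenario, so there are at most $k$
replacements in a round. Hence the procedure runs in polynomial time.

\begin{proposition}\label{pr:procedure}\rm
(a) Every returned vector satisfies $\one^Tz\le B+2/\eta$.

(b) If $w_*\ge1$, the procedure returns a vector.
\end{proposition}

\begin{proof}
(a) After Step 1 we have $\one^Tz=1/\eta$. By (\ref{eq:greedy}), the cost $1/\ell$
of a replacement is less than $B/\delta$ times the probability that it newly
covers. The replacements before the last one cover less than $\delta$ in total, so
together they cost at most $B$. The last one costs at most $1/\eta$.

(b) Choose $x^*\in X$ such that $S^*\equiv S(x^*)$ has $p(S^*)\ge\beta$. Suppose
that nothing is returned, and let $\delta_h>0$ be the value of $\delta$ in round
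$h$. In the first round, Lemma~\ref{lm:LP} gives
\[
1-\beta+\delta_1\le\frac{1-\beta}{1-\eta}\le2(1-\beta).
\]
We show by induction that $\delta_{h+1}\le(1-\eta)\delta_h$.

Let $S$ be the set at the end of round $h$, and put $U=S^*\setminus S$. Since
$\delta_h\le\delta_1$, we have $p(U)\le1-\beta+\delta_h\le2(1-\beta)$, and so
$|U|\le\kappa$. Step 2 ended because (\ref{eq:greedy}) had no solution. Hence
Lemma~\ref{lm:weak} applies with $\theta=\delta_h/B$ and yields
\[
p(S^*\setminus S)\le(1-\eta)^2\delta_h.
\]
Using Lemma~\ref{lm:LP} and then $\beta-p(S)>0$, we obtain
\[
\delta_{h+1}\le\beta-p(S)+\frac{p(S\setminus S^*)}{1-\eta}
\le\frac{\beta-p(S\cap S^*)}{1-\eta}
\le\frac{p(S^*\setminus S)}{1-\eta}\le(1-\eta)\delta_h.
\]
In the last round, therefore, $0<\delta<1/M$. This is impossible, because $\delta$
is an integer multiple of $1/M$.
\end{proof}

We now return to the original scale and search over the trial value.

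\begin{theorem}\label{th:algorithm}\rm
Let $X$ be the unit simplex, let the losses, the probabilities, and $\beta$ be
arbitrary, and let $\mbar\ge\max_{i,j}y^i_j$. One can compute in polynomial time a
portfolio $x\in X$ and a number $\mlb$ such that
$\mlb\le\mopt\le\mub=\VaR_\beta(x)$ and
\[
\mbar-\mlb\le\rho\,(\mbar-\mub),\qquad
\rho\equiv(1+\eta)(B+2/\eta)=\ln\nu+O(\sqrt{\ln\nu}\,).
\]
\end{theorem}

\begin{proof}
Let $w_0=W(\one/n)$. Every $x\in X$ satisfies $x\le\one$, so $w_0\le w_*\le nw_0$.
If $w_0=0$, take $x=\one/n$ and $\mlb=\mbar$. Otherwise run the procedure for all
trial values $w_0(1+\eta)^h\le nw_0$, $h=0,1,\ldots$. By
Proposition~\ref{pr:procedure}(b), it returns a vector for $h=0$.

Let $w$ be the largest trial value for which a vector $z$ is returned. Then
$w_*<(1+\eta)w$, again by part (b), so $\mlb=\mbar-(1+\eta)w$ is a valid lower
bound. By part (a), $x=z/\one^Tz$ satisfies $W(x)\ge w/(B+2/\eta)$. The estimate of
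$\rho$ follows from the definitions of $\eta$ and $B$.
\end{proof}

For equally likely scenarios, let $q=\lfloor(1-\beta)k\rfloor$ be the number of
losses that may exceed the VaR. Then $\kappa\le2q+1$. For problem
(\ref{eq:cover}), the theorem thus replaces the factor $q+1$ of \cite{AX18,JX22} by
$(1+o(1))\ln q$.

\subsection{A Numerical Example}

Take $n=2$, $\beta=0.95$, and $1000$ equally likely scenarios. Let $a^i=(1,1)$ for
$i\le949$, $a^{950}=(1,1/25)$, and $a^i=(0,1/25)$ for $i>950$. Then
$W(x)=1-24x_2/25$, so $w_*=1$. The portfolio of least CVaR is $e^2$, whose margin is
only $1/25$.

Here $\eta=1/2$. With $w=1$, the first LP minimizes $(50-26x_2/25)/1000$ and also
selects $e^2$. Thus $z=(0,2)$ and $\delta=1/1000$. Step 2 accepts $j=1$ and
$\ell=1$, and with this choice the procedure returns $z=(1,2)$. The resulting
portfolio has margin $9/25$.

\section{Optimality of the Logarithmic Factor}\label{sec:hard}

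We construct a market in which each instrument pays only in certain states. The
instruments are grouped in sectors, and those of one sector share a heavy-tailed
return. A portfolio gains the factor $\ln k$ if it holds instruments from many
sectors that pay in the same states. We arrange that this is possible when a given
graph is 3-colorable, and impossible when the graph is far from 3-colorable. The
use of a repeated two-prover game follows the hardness proofs for set cover
\cite{Feige98,LY94}. Those constructions do not apply directly, because our
variables are continuous.

\subsection{A Repeated Game}

There is a constant $\gamma>0$ for which it is NP-hard to distinguish 5-regular
graphs that are 3-colorable from those in which every 3-coloring leaves at least a
fraction $\gamma$ of the edges monochromatic \cite{FHKS02}. We call graphs of the
second kind {\sl far}. Let $V$ be the vertex set, $N=|V|$, and
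$\Lambda=V\times\{1,2,3\}$.

A {\sl question pair} $(u,v)$ consists of a uniform vertex $u$ and a vertex $v$ that
equals $u$ with probability $1/2$ and is a uniform neighbor of $u$ otherwise. This
distribution is symmetric. Two provers receive $u$ and $v$, respectively, and each
names a color. The answers are {\sl accepted} if they are equal when $u=v$ and
different when $u\ne v$.

Suppose that the graph is far. If the provers' colorings differ on a fraction
$\alpha$ of the vertices, they are rejected with probability at least
$\alpha/2+(\gamma-\alpha)/2=\gamma/2$. By the parallel repetition theorem
\cite{Raz98}, there is a constant $c\in(0,1]$, depending only on $\gamma$, with the
following property. If the provers receive their respective halves of $t$
independent question pairs, then all $t$ pairs of answers are accepted with
probability at most $e^{-ct}$. We need the standard extension to lists of answers.

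\begin{lemma}\label{lm:lists}\rm
Let the graph be far, and let $A,A'\subseteq\Lambda^t$ each have at most
$e^{ct/10}N^t$ elements. Draw $t$ independent question pairs. With probability at
least $1-3e^{-ct/5}$, there are no answers, accepted in all $t$ pairs, for which the
colored questions of the first prover belong to $A$ and those of the second belong
to $A'$.
\end{lemma}

\begin{proof}
The sets $A$ and $A'$ assign to each element of $V^t$ a list of answers, of average
length at most $e^{ct/10}$. By Markov's inequality, the probability that one of the
two provers has a list longer than $e^{2ct/5}$ is at most $2e^{-3ct/10}$. The provers
may answer uniformly from their lists. Hence the probability that both lists have
length at most $e^{2ct/5}$ and contain accepted answers is at most
$e^{4ct/5}e^{-ct}$.
\end{proof}

\subsection{Sectors and States}

Asymptotic notation in the rest of this section refers to $N\to\infty$. Set
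\[
\lambda=\lceil\ln N\rceil,\qquad f=\lambda^2,\qquad b=\lambda^3,\qquad
d=b\lambda=\lambda^4,\qquad t=fd=\lambda^6.
\]
Consider arrays with cells $(h,g)$, where $h\in\mathbb Z_{2f}$ and $1\le g\le b$.
Each cell holds a sequence of $\lambda$ vertices. Entries in the same position of
the cells $(h,g)$ and $(h+f,g)$ are called {\sl mates}. There are $t$ pairs of
mates.

A {\sl sector} is a random array whose pairs of mates are independent question
pairs. An {\sl instrument} of the sector is an assignment of colors to its $2t$
entries such that every pair of mates is accepted. Occurrences of the same vertex
in different pairs need not receive the same color. A sector has between $3^t$ and
$6^t$ instruments.

For a colored array $\sigma$ and $I\in\mathbb Z_{2f}^b$, let $\sigma_I\in\Lambda^d$
be the contents of the cells $(I_g,g)$, $g=1,\ldots,b$. Define
\[
\Omega\equiv\mathbb Z_{2f}^b\times\Lambda^d,\qquad D\equiv(2f)^b,\qquad K\equiv DN^d.
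\]
The elements of $\Omega$ are the {\sl states}; note that
$\ln|\Omega|=O(\lambda^5)=o(t)$. An instrument $\sigma$ is {\sl active} in the $D$
states $(I,\sigma_I)$. We say that a sector is {\sl exposed} to a set
$T\subseteq\Omega$ if one of its instruments is active in at least $D/t^3$ states
of $T$.

\begin{lemma}\label{lm:exposed}\rm
Let the graph be far and $N$ be sufficiently large. For every $T\subseteq\Omega$
with $|T|\le t^3K$, a random sector is exposed to $T$ with probability at most
$e^{-ct/6}$.
\end{lemma}

\begin{proof}
For a colored array $\sigma$, put $F_\sigma=\{I:(I,\sigma_I)\in T\}$. Suppose that
$|F_\sigma|\ge D/t^3$. Let $J$ be uniform in $\mathbb Z_{2f}^b$, and let $\mu$ be
the expectation of its Hamming distance $\dist(J,F_\sigma)$ from $F_\sigma$. The
bounded differences inequality \cite{McD89} gives
\[
t^{-3}\le\Pr\{\dist(J,F_\sigma)=0\}\le e^{-2\mu^2/b},
\]
so $\mu\le\sqrt{b\ln t^3}$. Each shift $J+h\one$ is also uniform. Consequently some
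$J$ satisfies
\begin{equation}\label{eq:near}
\sum_{h\in\mathbb Z_{2f}}\dist(J+h\one,F_\sigma)\le E\equiv2f\sqrt{b\ln t^3}.
\end{equation}

For each $J$, let $C_J$ consist of the cells $(J_g+h,g)$ with $0\le h<f$ and
$1\le g\le b$. These cells contain one entry from each pair of mates, and
$C_{J+f\one}$ contains the other. Let $A_J\subseteq\Lambda^t$ be the set of
restrictions to $C_J$ of all colored arrays that satisfy (\ref{eq:near}). This set
depends on $T$ and $J$, but not on the random sector.

To count its elements, choose for each $0\le h<f$ a point $I^h\in F_\sigma$ nearest
to $J+h\one$. The $f$ states $(I^h,\sigma_{I^h})\in T$ reveal the contents of every
cell $(J_g+h,g)$ with $I^h_g=J_g+h$. They also identify the remaining cells of
$C_J$, of which there are at most $E$. Therefore
\[
|A_J|\le|T|^f(3N)^{\lambda E}\le N^t\,(t^3D)^f(3N)^{\lambda E}.
\]
We have $f\ln(t^3D)=O(\lambda^5\ln\lambda)$ and
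$\lambda E\ln(3N)=O(\lambda^{11/2}\sqrt{\ln\lambda}\,)$. Both are $o(t)$, so
$|A_J|\le e^{ct/10}N^t$ for large $N$.

Condition (\ref{eq:near}) is unchanged when $J$ is replaced by $J+f\one$. An exposed
sector thus has, for some $J$, an instrument whose restrictions to $C_J$ and
$C_{J+f\one}$ belong to $A_J$ and $A_{J+f\one}$. For fixed $J$, the vertices in
these two halves form $t$ independent question pairs, because the distribution of a
pair is symmetric. By Lemma~\ref{lm:lists} and a union bound over $J$, the
probability of exposure is at most $3De^{-ct/5}\le e^{-ct/6}$.
\end{proof}

Now draw $s$ independent sectors, where
\[
s'\equiv\lfloor e^{ct/6}N^{-d}\rfloor,\qquad s\equiv s'N^d.
\]
Both $\ln s$ and $\ln s'$ equal $(c/6+o(1))t$. The market consists of all
instruments of these sectors, with instruments of different sectors regarded as
distinct.

\begin{corollary}\label{co:market}\rm
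Fix $\varepsilon\in(0,1/6)$. The following holds with probability $1-o(1)$.

(a) If the graph is 3-colorable, one can select one instrument from each sector so
that, in each of $K$ states, at least $(1-\varepsilon)s'$ of the selected
instruments are active.

(b) If the graph is far, then for every $T\subseteq\Omega$ with $|T|\le t^3K$, fewer
than $|\Omega|$ sectors are exposed to $T$.
\end{corollary}

\begin{proof}
For (a), color every sector by one fixed proper coloring of the graph. There are
$K$ states that agree with this coloring. The $d$ vertices picked out by a given $I$
are independent and uniform. Hence the number of selected instruments active in
such a state is binomial with mean $sN^{-d}=s'$. By Chernoff's bound, the assertion
fails with probability at most $Ke^{-\varepsilon^2s'/2}=o(1)$.

For (b), fix $T$. Each sector is exposed to $T$ with probability at most $1/s$, by
Lemma~\ref{lm:exposed}. The probability that at least $|\Omega|$ sectors are exposed
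is at most $\binom{s}{|\Omega|}s^{-|\Omega|}\le1/|\Omega|!$. There are at most
$2^{|\Omega|}$ sets $T$.
\end{proof}

\subsection{Heavy-Tailed Returns}

Let $\zeta$ be uniform on $\{1,\ldots,s'\}$. Put $Z=s'/\zeta$ if
$\zeta\le s'/|\Omega|^2$, and $Z=0$ otherwise. Then, for all $\ell>0$,
\begin{equation}\label{eq:Z}
\Pr\{Z\ge\ell\}\le1/\ell,\qquad\Pr\{Z>0\}\le|\Omega|^{-2},\qquad\IE Z^2\le2s'.
\end{equation}
The mean of $Z$ is a harmonic sum, and for large $N$,
\[
H\equiv\IE Z=(1+o(1))\ln s\le t.
\]
Averages of many such variables grow logarithmically, as in the St.~Petersburg game
\cite{Feller45}. The unusual behavior of the VaR under diversification of
heavy-tailed risks is well known \cite{Ibr09}.

A random scenario consists of a uniform state $\omega\in\Omega$ and independent
copies $Z_1,\ldots,Z_s$ of $Z$. An instrument of sector $r$ returns $N^dZ_r$ if it
is active in $\omega$, and zero otherwise. Let $a$ be the vector of these returns,
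and put $\pi\equiv K/|\Omega|$.

\begin{proposition}\label{pr:gap}\rm
Fix sectors that satisfy the conclusion of Corollary~\ref{co:market}.

(a) If the graph is 3-colorable, some $x\in X$ has
$\Pr\{x^Ta\ge(1-2\varepsilon)H\}\ge(1-o(1))\pi$.

(b) If the graph is far, then, uniformly in $x\in X$,
\[
\Pr\{x^Ta\ge1+4\varepsilon\}\le\Bigl(\frac1{1+2\varepsilon}+o(1)\Bigr)\pi.
\]
\end{proposition}

\begin{proof}
(a) Invest $1/s$ in each selected instrument. In each of the $K$ states of
Corollary~\ref{co:market}(a), $x^Ta$ is at least $1/s'$ times a sum of
$\lceil(1-\varepsilon)s'\rceil$ independent copies of $Z$. This quantity has mean at
least $(1-\varepsilon)H$ and, by (\ref{eq:Z}), variance at most $2$. Since
$H\to\infty$, Chebyshev's inequality proves the claim.

(b) Let $\xi_r(\omega)$ be $N^d$ times the amount that $x$ invests in the
instruments of sector $r$ that are active in $\omega$, and let
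$\xi(\omega)=\sum_r\xi_r(\omega)$. In state $\omega$,
\[
x^Ta=\sum_rY_r,\qquad Y_r\equiv\xi_r(\omega)Z_r.
\]
Each instrument is active in $D$ states, so $\sum_\omega\xi(\omega)=K$. Hence
$T\equiv\{\omega:\xi(\omega)>t^{-3}\}$ has at most $t^3K$ elements. Write
$P(\omega)$ for the probability, given $\omega$, that $x^Ta\ge1+4\varepsilon$.

First let $\omega\notin T$. If $\sum_rY_r\ge1+4\varepsilon$, then either some $Y_r$
is at least $1+2\varepsilon$, or
\[
\sum_{r\ne r'}Y_rY_{r'}=\sum_rY_r\Bigl(\sum_{r'}Y_{r'}-Y_r\Bigr)\ge2\varepsilon.
\]
We bound the first event by (\ref{eq:Z}), and the second by Markov's inequality and
independence. This gives
\[
P(\omega)\le\frac{\xi(\omega)}{1+2\varepsilon}+\frac{H^2\xi(\omega)^2}{2\varepsilon}
\le\xi(\omega)\Bigl(\frac1{1+2\varepsilon}+\frac1{2\varepsilon t}\Bigr).
\]

Next let $\omega\in T$. Fewer than $|\Omega|$ sectors are exposed to $T$. By
(\ref{eq:Z}), the probability that any of them has $Z_r>0$ is at most $1/|\Omega|$.
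Let $\xi'(\omega)$ be the sum of $\xi_r(\omega)$ over the other sectors. By Markov's
inequality,
\[
P(\omega)\le1/|\Omega|+H\xi'(\omega).
\]
An instrument of a sector that is not exposed is active in fewer than $D/t^3$ states
of $T$. Hence $\sum_{\omega\in T}\xi'(\omega)\le K/t^3$, and so
$\sum_{\omega\in T}P(\omega)\le1+K/t^2=o(K)$.

Summing over all states and dividing by $|\Omega|$ completes the proof.
\end{proof}

It remains to pass to a finite set of scenarios. To retain the constant in front of
the logarithm, their number must be $s^{1+o(1)}$, which is far smaller than the
number of instruments. This is possible because the return vectors span a space of
low dimension.

\begin{theorem}\label{th:hard}\rm
There is an absolute constant $C$ with the following property. Fix a rational
$\beta\in(0,1)$ and $\varepsilon_0\in(0,1)$. Suppose that a randomized
polynomial-time algorithm computes, with probability at least $2/3$, either
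\begin{description}
\item[\rm(a)] on every instance, a portfolio $x\in X$ with
$(1-\varepsilon_0)(\ln k)\,W(x)\ge w_*$, or
\item[\rm(b)] on every instance, a number $\mlb\le\mopt$ with
$\mbar-\mlb\le(1-\varepsilon_0)(\ln k)\,w_*$.
\end{description}
Then every problem in NP has a bounded-error randomized algorithm with running time
$\exp(O(\ln^6N))$ on inputs of length $N$. This holds even if the algorithm is
required to work only for large $k$, equally likely scenarios,
$\mbar=\max_{i,j}y^i_j=1$, and $k\le n\le k^C$.
\end{theorem}

\begin{proof}
Given a graph, build the market above with $\varepsilon=\varepsilon_0/6$, and draw
$k_1=s|\Omega|^4$ independent scenarios. For every $x$, the return $x^Ta$ is a linear
function of the vector in $\mathbb R^{s|\Omega|}$ whose entry $(r,\omega')$ is $Z_r$
if $\omega'=\omega$ and zero otherwise. The events $\{x^Ta\ge w\}$ therefore form a
class of VC dimension at most $s|\Omega|+1$. By the Vapnik--Chervonenkis inequality
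\cite{VC71}, with probability $1-o(1)$ the frequencies of all these events differ
from their probabilities by
\[
O\Bigl(\sqrt{s|\Omega|\ln k_1/k_1}\,\Bigr)=O\Bigl(\sqrt{t/|\Omega|^3}\,\Bigr)=o(\pi).
\]

Take the losses to be $\one-a$, and apply Lemma~\ref{lm:elementary}(b) with $m_1=1$
and $k_0=\lceil(1-\varepsilon)\pi k_1\rceil$. Then $W(x)$ is the $k_0$th largest of
the sampled returns of $x$. By Proposition~\ref{pr:gap} and the inequality
$1/(1+2\varepsilon)<1-\varepsilon$, we have with probability $1-o(1)$
\[
w_*\ge(1-2\varepsilon)H\ \mbox{ if the graph is 3-colorable},\qquad
w_*<1+4\varepsilon\ \mbox{ if it is far}.
\]
Now $\ln k=(1+o(1))\ln s=(1+o(1))H$, and
$(1-6\varepsilon)(1+4\varepsilon)<1-2\varepsilon$. For large $N$, the ratio of the
two thresholds thus exceeds $(1-\varepsilon_0)\ln k$, and an algorithm of either
kind distinguishes the two cases.

Finally, $s3^t\le n\le s6^t$ and $\ln k=(c/6+o(1))t$. Hence $k\le n\le k^C$ for a
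suitable $C$, and the construction takes time $e^{O(t)}=\exp(O(\ln^6N))$.
\end{proof}

On these instances $\ln k\ge(\ln n)/C$, so the theorem also excludes every factor
$o(\ln n)$. Since scenarios can be replicated, this remains true when $k$ is
required to exceed a fixed power of $n$. Under the stated complexity assumption,
Theorem~\ref{th:algorithm} therefore has the right order in $n$ and the right
leading constant in $k$.

\section{Relative Accuracy}\label{sec:relative}

We turn to the ratio $\mub/\mlb$ for nonnegative losses. The hard instances below
have losses in $\{0,1\}$, which can be read as indicators of default. We use two
published results.

The first is a consequence of Zuckerman's extractors of linear degree
\cite{Zuck07}. For all constants $\delta,\gamma'\in(0,1)$ and all large $\ell$, there
is a map
\begin{equation}\label{eq:disperser}
F:\{0,1\}^\ell\times\{1,\ldots,O(\ell)\}\to\{0,1\}^{\lfloor\delta\ell/2\rfloor},
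\end{equation}
computable in polynomial time, such that the values taken on any $2^{\delta\ell}$ or
more first arguments fill more than a fraction $1-\gamma'$ of the range. We use it as
in the hardness proofs for the clique problem \cite{FGLSS96,Zuck07}.

The second is due to Manurangsi \cite{Man17}. Assume the randomized exponential time
hypothesis, namely, that 3-SAT has no randomized algorithm whose running time is
subexponential in the number of variables. His reduction then shows, for a constant
$c'$, that no randomized polynomial-time algorithm distinguishes $N$-vertex graphs
that contain a $K$-clique from those in which every $K$-vertex subgraph has edge
density at most $N^{-1/(\ln\ln N)^{c'}}$. Here $K$ is part of the input.

\begin{theorem}\label{th:relative}\rm
Let $X$ be the unit simplex and let all losses be nonnegative.

(a) It holds that $\mopt\le\min_j\VaR_\beta(e^j)\le\min(n,k)\,\mopt$.

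\noindent Moreover, for every fixed rational $\beta\in(0,1)$ and
$\varepsilon\in(0,1)$, the following statements hold even for equally likely
scenarios and losses in $\{0,1\}$.

(b) It is NP-hard to approximate $\mopt$ within the factor $k^{1-\varepsilon}$.

(c) Under the randomized exponential time hypothesis, no polynomial-time algorithm
approximates $\mopt$ within the factor $n^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lm:elementary}(a) to the scenarios in which an optimal
portfolio loses at most $\mopt$. We obtain an optimal $x$ with a component
$x_j\ge1/\min(n,k)$. Since $x_jy^i_j\le x^Ty^i$ for all $i$, the claim follows.

For (b) and (c), Lemma~\ref{lm:elementary}(b) allows us to prescribe the number of
losses that may exceed the VaR.

(b) Take a 5-regular graph as in Section~\ref{sec:hard}. Say that
$Q\subseteq\Lambda$ {\sl serves} an edge if it contains the two endpoints with
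different colors. Suppose that the graph is far and $|Q|\le N$. If $\alpha N$
vertices have no color in $Q$, then at most $\alpha N$ have several. The edges at
the former vertices make up at least a fraction $\alpha$ of all edges, and none is
served. At least a fraction $\gamma-4\alpha$ of the edges join vertices that have
the same unique color in $Q$, and none of these is served either. Hence $Q$ fails
to serve a fraction at least $\max(\alpha,\gamma-4\alpha)\ge\gamma/5$ of the edges.

Use (\ref{eq:disperser}) with $\delta=\varepsilon/3$ and $\gamma'=\gamma/10$. Choose
$\ell=O(\ln N)$ so that the range has at least as many elements as the graph has
edges, and map the range onto the edges as evenly as possible. Each edge receives at
least half of its proportional share. We obtain $s=2^\ell$ lists of $O(\ln N)$ edges,
with $s^\delta\ge N$. If the graph is far, then for every $Q$ with $|Q|\le N$, fewer
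than $s^\delta$ lists consist entirely of served edges.

An instrument is a list together with a choice, for each of its edges, of two
different colors for the endpoints. There are polynomially many instruments. Each
element of $\Lambda$ defines a scenario in which the instruments that use this
element lose one. Each list defines $N+1$ identical scenarios in which its own
instruments lose one. All other losses are zero, and $N$ losses may exceed the VaR.

If the graph is 3-colorable, color every list by one proper coloring and invest
$1/s$ in each of the resulting instruments. At most $N$ losses exceed $1/s$, so
$\mopt\le1/s$.

If the graph is far, let $x$ have VaR $m$. Each list carries weight at most $m$,
because its scenario occurs $N+1$ times. Let $Q$ be the set of elements of $\Lambda$
whose scenarios have loss greater than $m$; then $|Q|\le N$. The instruments that
use an element outside $Q$ carry weight at most $3Nm$. The others belong to fewer
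than $s^\delta$ lists. Thus $1\le(3N+s^\delta)m\le4s^\delta m$.

The two cases differ by the factor $s^{1-\delta}/4$. Since $k=O(s^{1+\delta})$, this
exceeds $k^{1-\varepsilon}$ for large $N$.

(c) Take an instance of Manurangsi's problem with edge set $\mathcal E$. We may
assume $K\ge2$ and $|\mathcal E|\ge\binom K2$. Create $n=N^A$ instruments, where
$A>2/\varepsilon$ is a fixed integer. Attach to each instrument an independent random
set of vertices, which contains each vertex independently with probability $1/K$.
Each edge defines a scenario in which the instruments whose sets meet that edge lose
one. Each instrument also has $N^2$ scenarios in which it alone loses one. All other
losses are zero, and $|\mathcal E|-\binom K2<N^2$ losses may exceed the VaR.

If there is a $K$-clique, each random set misses it with probability at least $1/4$.
With probability $1-o(1)$, at least $n/5$ sets do so. Equal weights on their
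instruments give $\mopt\le5/n$.

In the other case, averaging extends the density bound to all subgraphs on at least
$K$ vertices. For large $N$, any $\binom K2$ edges therefore span at least $K\ln^2N$
vertices. A random set misses a fixed vertex set of this size with probability at
most $e^{-\ln^2N}\le1/n$. With probability at least $1-2^N/N!$, every such vertex
set is thus missed by fewer than $N$ of the random sets. Now let $x$ have VaR $m$.
Every $x_j$ is at most $m$, and there are $\binom K2$ edge scenarios with loss at
most $m$. The instruments whose sets meet these edges carry weight at most $N^2m$,
and the others carry at most $Nm$. Hence $m\ge1/(2N^2)$.

The two cases differ by the factor $n^{1-2/A}/10$, which exceeds $n^{1-\varepsilon}$
for large $N$.
\end{proof}

The reduction in (b) is deterministic, so it also limits the verification of
optimality. Suppose that every instance had a proof of some bound
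$\mopt\ge\mlb\ge\mopt/k^{1-\varepsilon}$, of polynomial length and checkable in
polynomial time. Such proofs would certify that far graphs are not 3-colorable, and
NP would equal coNP. Unless this is so, branch-and-cut trees with efficiently
checkable nodes cannot always have polynomial size, even at this very low accuracy
and whatever cuts they use.

\section{Conclusion}

We have determined how close polynomial-time upper and lower bounds for the minimum
VaR of a long-only portfolio can be. In terms of the margin, a sequence of LPs and
greedy steps attains the factor $(1+o(1))\ln k$ at the exact confidence level. This
is best possible unless NP has randomized quasi-polynomial-time algorithms. Relative
to the VaR itself, with nonnegative losses, the elementary factor $k$ cannot be
improved to $k^{1-\varepsilon}$ unless P equals NP.

These are worst-case statements, and we have not tested the procedure on market
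data. Three questions remain open. We do not know whether Theorem~\ref{th:hard} can
be based on P $\ne$ NP alone, or whether the leading constant of
Theorem~\ref{th:algorithm} is also optimal as a function of $n$. Finally, the greedy
step inspects the vertices of the feasible set, so it does not extend to polyhedra
with exponentially many vertices, such as those defined by a position limit on every
instrument. The best attainable factor for such sets is unknown to us.

\end{document}
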